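# On the Price of Security for Storage over Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure storage over a graph, the two nodes of each edge must recover at most $M$ prescribed source symbols and learn nothing about the others. Earlier work characterized graphs whose source key capacity $C$ is extremal. We treat arbitrary graphs and arbitrary, possibly nonlinear, codes. Let $\lambda$ be the least worst-edge leakage of a code that uses no key, measured in source symbols. We prove that

$$\lambda\le 1/C\le\lambda+15\sqrt{M(\lambda+M)}.$$

Hence, when $\lambda/M$ is large, the key needed equals to first order the information that would otherwise leak. Likewise, if node size $\sigma_0$ suffices without security, then security adds only $O(\sqrt{M\sigma_0}+M)$. Both square-root terms are necessary, up to constant factors, on explicit graphs. For $r$-uniform hypergraphs the tight exponent is $1-1/r$. Our codes have zero error and perfect security. They use long sources and a key that is uniform on a finite set, whose cardinality need not be a power of the field size in the nonlinear case.

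## I. Introduction

A storage code over a graph places coded versions of $K$ independent source symbols on $N$ nodes, so that each edge can decode the sources assigned to it. Three versions of this problem have been studied. Sahraei and Gastpar [4] and Li and Sun [3] minimize storage without security. Li and Sun [2] minimize storage when an edge must learn nothing beyond its own sources. Li [1] keeps this security constraint and minimizes the shared key. The results in [1]–[3] describe graphs that attain the highest rates, and [1] asks what happens beyond these rates, with heterogeneous edges and without assumptions on common sources.

Arbitrary graphs encode hard problems such as coded caching even without security [2], [4]. We therefore ask what security adds. Given the best codes without security, how much key and how much additional storage does a graph need?

There are classical answers to such questions when a legitimate receiver has an advantage over the eavesdropper. In wiretap coding and secure network coding [5], [6], the sources are padded with randomness, and the receiver sees enough to remove the pad. In secure index coding the receivers hold the key [7]. Over a graph, each edge is both a receiver and an eavesdropper. It must remove the pad from its own sources and from nothing else that it sees. Moreover, one node may serve arbitrarily many edges.

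Two special cases are well studied. With one source, the problem is essentially conditional disclosure of secrets (CDS) [8]. Applebaum and Arkis [9] showed that constant overhead suffices for long secrets, and [10] studies the key rate. Secretive coded caching [11] corresponds to one family of bipartite graphs. There, secure versions of the Maddah-Ali–Niesen scheme [12] are optimal within constant factors in broad regimes [11], [13]. These works construct particular secure schemes. To our knowledge, no comparison between the optimal secure and non-secure codes of an arbitrary graph was known that is tight to first order.

### Main Contributions

We show that, for every graph, the minimum key size equals the minimum leakage of a keyless code up to a square-root term. The minimum secure and non-secure storage agree in the same sense. The error terms have no separate dependence on $K$, $N$ or the degrees. Both results follow from a conversion that applies to every keyless code.

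We then show that the square-root terms are unavoidable, even for nonlinear codes, and extend both directions to uniform hypergraphs. As an application, every zero-error coded caching scheme with large memory and rate can be made secretive with small relative overhead.

## II. Problem Statement and Definitions

Let $G$ be a graph with node set $[N]$, edge set $\mathcal E$ and no isolated nodes. Each edge $e$ has a label $f(e)\subseteq[K]$ with $|f(e)|\le M$, where $M\ge1$. Labels may be empty and may have different sizes.

The sources $W=(W_1,\dots,W_K)$ are independent and uniform on $\mathbb F_q^L$. The code designer chooses $q$ and $L$, and logarithms are to base $q$. The key $\mathcal Z$ is independent of $W$ and uniform on a finite set, and $L_Z=H(\mathcal Z)$. Node $u$ stores a function $V_u$ of $(W,\mathcal Z)$. Write $V_e=(V_u)_{u\in e}$. A *secure storage code* satisfies, for every edge,

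$$\text{(Correctness)}\qquad H(W_{f(e)}\mid V_e)=0,\tag{1}$$

$$\text{(Security)}\qquad I(V_e;W_{[K]\setminus f(e)}\mid W_{f(e)})=0.\tag{2}$$

Condition (2) says that the law of $V_e$ given $W=w$ depends only on $w_{f(e)}$. It implies

$$H(V_e\mid W_{f(e)})=H(V_e\mid W)\le L_Z,\qquad H(V_e)\le L_Z+ML.\tag{3}$$

The *size* of a node or of the key is the logarithm of its alphabet size divided by the source length. The *source key capacity* is $C=\sup L/L_Z$, so $1/C$ is the infimum of the key size.

**Remark 1.** In [1] the key is uniform on $\mathbb F_q^{L_Z}$, whereas we allow a uniform key on any finite set. Our converses hold under both conventions, as do our constructions from linear codes. The wider convention is used only to make a nonlinear code perfectly secure.

### A. Keyless Codes

**Definition 1 (Leakage).** A *keyless code* is a family of functions $A_u$ of $W$ that satisfies (1). Its *leakage* is

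$$\frac1L\max_e I(A_e;W_{[K]\setminus f(e)}\mid W_{f(e)})=\frac1L\max_eH(A_e\mid W_{f(e)}).$$

The infimum over all keyless codes is denoted by $\lambda=\lambda(G)$.

**Definition 2 (Storage).** The infimum of the largest node size is denoted by $\sigma_0$ for keyless codes and by $\sigma$ for secure codes.

Thus $1/\sigma_0$, $1/\sigma$ and $C$ are the capacities studied in [3], [2] and [1], respectively. All definitions also apply to $r$-uniform hypergraphs, where each edge has $r$ nodes.

## III. Results

### A. Key Size and Storage of Arbitrary Graphs

**Theorem 1.** For every graph in the model of Section II,

$$\lambda\le 1/C\le\lambda+4\sqrt{2M(\lambda+M)}+9M,\tag{4}$$

$$\sigma_0\le\sigma\le\sigma_0+4\sqrt{M\sigma_0}+6M.\tag{5}$$

In particular, $C\lambda\to1$ along any sequence of graphs with $\lambda/M\to\infty$, and $\sigma/\sigma_0\to1$ along any sequence with $\sigma_0/M\to\infty$. The proof is in Section IV.

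**Example 1.** Take $n$ *owner* nodes and $s$ *helper* nodes. Join owner $u$ to helper $j$ by an edge with its own source $W_{u,j}$. In a keyless code with leakage $\lambda'$, every node has entropy at most $(\lambda'+1)L$. Hence $ns\le(n+s)(\lambda+1)$, and $\lambda\ge s-2$ when $n\ge s^2$. For a secure code, let owner $u$ store $(W_{u,j}+Z_j)_{j\in[s]}$ and let helper $j$ store $Z_j$. This gives $1/C\le s\le\lambda+2$, close to the lower bound in (4).

### B. Securing an Arbitrary Keyless Code

**Theorem 2.** Let $(A_u)$ be a keyless code over a graph. Put $s_u=H(A_u)/L$ and $h=\max_eH(A_e)/L$. Let $a,b$ be positive integers with $abM>2h$, and let $\varepsilon>0$.

1. There is a secure code with node sizes at most $s_u+(a+b+4)M$ and key size at most $h+(2a+2b+4)M+\varepsilon$.
2. If the graph is bipartite, there is a secure code with node sizes at most $s_u+(b+1)M$ on the left and $s_u+(a+1)M$ on the right, and key size at most $h+(a+b+1)M+\varepsilon$.

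If the keyless code is $\mathbb F_q$-linear, then so are these codes, and their keys consist of uniform field symbols.

The proof is in Section V. We apply the keyless code to padded sources, choosing the pad in a subspace of about $2h$ source lengths. The pad on the sources of an edge is then a linear function of a short vector. A second code discloses this function, and nothing else, at square-root cost.

**Corollary 1.** Suppose a zero-error coded caching scheme has memory $\mathsf M>0$ and worst-case rate $\mathsf R>0$. Put $\delta=\sqrt{2/\mathsf M+2/\mathsf R}$. For the same numbers of files and users, and with longer files, there is a zero-error scheme with memory at most $(1+\delta)\mathsf M+2$ and rate at most $(1+\delta)\mathsf R+2$ in which a user's cache and the broadcast reveal nothing about the files that user did not request.

*Proof.* Put demand vectors on the left and users on the right, and label each edge by the requested file. Then $M=1$ and $h\le\mathsf M+\mathsf R$. Apply Theorem 2 with $a=\lfloor\delta\mathsf M\rfloor+1$ and $b=\lfloor\delta\mathsf R\rfloor+1$. ∎

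### C. Necessity of the Square-Root Terms

**Theorem 3.** For all integers $M\ge1$ and $s\ge2$, there are bipartite graphs $G$ and $G'$, with exactly $M$ sources on each edge, such that

$$\lambda(G)\le M(s-1),\qquad 1/C(G)\ge M(s-1)+\tfrac13M\sqrt s,$$

$$\sigma_0(G')\le Ms,\qquad \sigma(G')\ge Ms+\tfrac13M\sqrt s.$$

The gaps are therefore at least $\frac13\sqrt{M(\lambda+M)}$ and $\frac13\sqrt{M\sigma_0}$. The graphs resemble Example 1, except that each source is available through several helpers, and different owners group the helpers differently. The proof is in Section VI.

### D. Uniform Hypergraphs

**Theorem 4.** For every $r\ge2$ there are constants $c_r,c_r'>0$ with the following properties. Put $\Delta_r(x)=M^{1/r}(x+M)^{1-1/r}$. Every $r$-uniform hypergraph satisfies

$$0\le 1/C-\lambda\le c_r\Delta_r(\lambda),\qquad 0\le\sigma-\sigma_0\le c_r\Delta_r(\sigma_0).$$

For every $M$, there are $r$-uniform hypergraphs with arbitrarily large $\lambda$ and $1/C-\lambda\ge c_r'\Delta_r(\lambda)$. There are also ones with arbitrarily large $\sigma_0$ and $\sigma-\sigma_0\ge c_r'\Delta_r(\sigma_0)$.

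The proof is in Section VII.

## IV. Proof of Theorem 1

**Lower bounds.** Take a secure code. Fixing the key to any value gives a keyless code. Concatenate these codes over all key values, applying each to its own independent block of sources. Node sizes do not increase. The normalized leakage at edge $e$ is

$$H(V_e\mid W_{f(e)},\mathcal Z)/L\le L_Z/L$$

by (3). Hence $\sigma_0\le\sigma$ and $\lambda\le1/C$. This argument also applies to hypergraphs.

**Upper bounds.** Apply Theorem 2 with $a=b=\lfloor\sqrt{2h/M}\rfloor+1$. The key size is at most $h+4\sqrt{2Mh}+8M+\varepsilon$, and the node sizes are at most $s_u+2\sqrt{2Mh}+6M$. A keyless code with leakage $\lambda'$ has $h\le\lambda'+M$. One with node sizes at most $s$ has $h\le2s$. Taking infima gives (4) and (5). ∎

## V. Proof of Theorem 2

### A. Disclosing Linear Functions

The schemes in this subsection encode several inputs jointly. Lengths are counted in field symbols per input, and a linear map acts on each input separately.

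**Lemma 1 (Linear Disclosure).** Let $a,b,m,t$ be positive integers and let $\mathcal L,\mathcal R$ be finite sets. For $(u,v)\in\mathcal L\times\mathcal R$, let $\Lambda_{uv}:\mathbb F_q^{abm}\to\mathbb F_q^m$ be linear. There is a linear scheme with a uniform key of length $t(a+b+t)m$ that encodes inputs $T$ into a share of length $(b+t)m$ for each $u\in\mathcal L$ and a share of length $(a+t)m$ for each $v\in\mathcal R$, such that:

1. The shares of $u$ and $v$ determine $\Lambda_{uv}T$.
2. If $\mathcal L'\subseteq\mathcal L$ and $\mathcal R'\subseteq\mathcal R$ each have at most $t$ elements, the joint law of their shares depends on $T$ only through the values $\Lambda_{uv}T$ with $(u,v)\in\mathcal L'\times\mathcal R'$.

A product tradeoff of this kind is familiar from coded caching, including its secretive and linear-function versions [11], [12], [14]. We give a direct construction from commutators. The masks follow the usual pattern of private simultaneous messages [15] and bivariate key distribution [16].

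*Proof.* Add $t$ dummy elements with zero maps to each side. It then suffices to treat $|\mathcal L'|=|\mathcal R'|=t$.

Let $p$ be the characteristic of $\mathbb F_q$. Choose a finite extension $\mathbb K$ containing distinct elements $\theta_u$, $u\in\mathcal L$, and distinct elements $\theta'_v$, $v\in\mathcal R$. Put

$$\mathcal P=\mathbb K[x_{v,j}:v\in\mathcal R,\ j\in[b]]\big/(x_{v,j}^p).$$

The partial derivatives $\partial_{v,j}$ are well defined on $\mathcal P$, because the derivative of a $p$th power is zero.

We encode $\dim_{\mathbb F_q}\mathcal P$ inputs jointly. After choosing a basis of $\mathcal P$, they form an $a\times b$ array $(T_{ij})$ with entries in $\mathcal P^m$. There are $m\times m$ matrices $\Lambda_{uv}^{ij}$ over $\mathbb F_q$ with $\Lambda_{uv}T=\sum_{i,j}\Lambda_{uv}^{ij}T_{ij}$. Define operators on $\mathcal P^m$ by $P_{u,i}=\sum_{v,j}x_{v,j}\Lambda_{uv}^{ij}$. The product rule gives

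$$\partial_{v,j}P_{u,i}-P_{u,i}\partial_{v,j}=\Lambda_{uv}^{ij}.\tag{6}$$

The key consists of independent uniform polynomials $Z_j(\xi)$ for $j\in[b]$, $Z'_i(\eta)$ for $i\in[a]$, and $\Phi(\xi,\eta)$. They have coefficients in $\mathcal P^m$ and degree less than $t$ in each variable. The share of $u$ is

$$Y_{u,j}=\sum_iP_{u,i}T_{ij}+Z_j(\theta_u)\quad(j\in[b]),\qquad F_u(\eta)=\Phi(\theta_u,\eta)+\sum_iP_{u,i}Z'_i(\eta).$$

The share of $v$ is

$$Y'_{v,i}=\sum_j\partial_{v,j}T_{ij}+Z'_i(\theta'_v)\quad(i\in[a]),\qquad F'_v(\xi)=\Phi(\xi,\theta'_v)+\sum_j\partial_{v,j}Z_j(\xi).$$

The lengths are as claimed. By (6),

$$\sum_j\partial_{v,j}Y_{u,j}-\sum_iP_{u,i}Y'_{v,i}+F_u(\theta'_v)-F'_v(\theta_u)=\Lambda_{uv}T,\tag{7}$$

which proves the first property.

Now fix $T$, and let $u,v$ range over $\mathcal L',\mathcal R'$. By interpolation, the values $Z_j(\theta_u)$, $Z'_i(\theta'_v)$ and $\Phi(\theta_u,\theta'_v)$ are jointly uniform. Therefore so are the values $Y_{u,j}$, $Y'_{v,i}$ and $F_u(\theta'_v)$. Together with the values $\Lambda_{uv}T$, these determine every $F'_v(\theta_u)$ through (7). Finally, each $F_u$ and $F'_v$ is determined by its $t$ values. This proves the second property. ∎

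### B. Code Construction

We apply $A_u$ blockwise to elements of $\mathcal X=(\mathbb F_q^{nL})^K$, viewed as $n$ source blocks. The next lemma is proved in Section V-C.

**Lemma 2 (Low-Dimensional Pads).** Let $(A_u)$ be a keyless code over a graph or hypergraph, with $s_u$ and $h$ defined as in Theorem 2, and let $\varepsilon>0$. There are integers $n,n'$, a subspace $\mathcal D\subseteq\mathcal X$ of dimension at most $(2h+\varepsilon)nL$, and an encoder with a uniform key taking at most $q^{(h+\varepsilon)nn'L}$ values, which maps $w_1,\dots,w_{n'}\in\mathcal X$ to $X_1,\dots,X_{n'}$ so that:

- (a) $X_i\in w_i+\mathcal D$;
- (b) $A_u(X_i)$ lies in a fixed set of at most $q^{s_unL}$ values;
- (c) for each edge $e$, the law of $(A_e(X_i))_{i\in[n']}$ does not depend on $(w_i)_{i\in[n']}$.

If the code is linear, the encoder can be taken linear, with a key of uniform field symbols.

**Encoding.** Decrease $\varepsilon$ so that $2h+\varepsilon\le abM$, and put $m=MnL$. Choose a linear surjection $\mathbf G:\mathbb F_q^{abm}\to\mathcal D$ and a linear right inverse. Define $\Lambda_eT=(\mathbf GT)_{f(e)}$, padded with zeros to length $m$.

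Split the sources into blocks $w_i\in\mathcal X$ and encode them by Lemma 2. Let $T_i$ be the preimage of $X_i-w_i$ given by the right inverse. Node $u$ stores all $A_u(X_i)$, together with its shares of the inputs $T_i$ from Lemma 1. We repeat both encoders with independent keys until their numbers of blocks agree.

For a general graph, use Lemma 1 with $\mathcal L=\mathcal R=[N]$ and $t=2$. Set $\Lambda_{uv}=\Lambda_{\{u,v\}}$ for edges and $\Lambda_{uv}=0$ otherwise, including when $u=v$. Each node receives both its left and its right share. For a bipartite graph, let $\mathcal L,\mathcal R$ be the two sides and take $t=1$. Adding the lengths in the two lemmas gives the sizes in Theorem 2.

**Correctness.** Edge $e$ decodes $(X_i)_{f(e)}$ from $A_e(X_i)$ and obtains $\Lambda_eT_i$ from its shares. The difference is $(w_i)_{f(e)}$.

**Security.** Fix the sources. Given all the $X_i$, the law of the shares of $e$ depends only on the values

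$$\Lambda_eT_i=(X_i)_{f(e)}-(w_i)_{f(e)}.$$

These are functions of $A_e(X_i)$ and $(w_i)_{f(e)}$. By (c), the law of $(A_e(X_i))_i$ does not depend on the sources. Hence the law of $V_e$ depends only on the sources in $f(e)$.

This proves Theorem 2, given Lemma 2.

### C. Proof of Lemma 2

For a linear code, ordinary coset coding [5] suffices. Fix an integer $c$ with $q^c>|\mathcal E|$, and choose a uniform linear map $\mathbf H:\mathbb F_q^{hnL+c}\to\mathcal X$. Since $A_e$ has rank at most $hnL$ on $\mathcal X$, the map $A_e\mathbf H$ fails to be onto the image of $A_e$ with probability at most $q^{-c}$. Fix $\mathbf H$ for which it is onto for every edge. Take $n$ large, $n'=1$, $\mathcal D=\operatorname{im}\mathbf H$ and $X_1=w_1+\mathbf H\mathcal Z$.

For a nonlinear code, a uniform point of a coset gives only approximately equal edge laws. We first reweight cosets to make these laws exactly equal. We then reduce the denominators of the weights, so that a short uniform key can generate them. Viewing perfect privacy as a common point of convex hulls also appears in [17].

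**Notation.** Let $\mathcal X_0=(\mathbb F_q^L)^K$, and let $n$ be a large multiple of $|\mathcal X_0|$. Implied constants may depend on the graph and the keyless code, but not on $n$. Let $\mathcal S\subseteq\mathcal X=\mathcal X_0^n$ consist of the strings in which all letters occur equally often. The standard bounds on type classes give

$$\alpha:=\frac{|\mathcal S|}{|\mathcal X|}\ge(n+1)^{-|\mathcal X_0|},\qquad|A_u(\mathcal S)|\le q^{s_unL},\qquad|A_e(\mathcal S)|\le q^{hnL}.$$

We will choose $X_i\in\mathcal S$, which ensures (b).

Let $\mathcal F$ be the real span of all functions on $\mathcal S$ that depend on a single $A_e$. Its dimension $d$ is at most $|\mathcal E|q^{hnL}$. Let $\psi=(\psi_1,\dots,\psi_d)^{\mathsf T}$ be an orthonormal basis under the uniform law on $\mathcal S$, with $\psi_1=1$.

The function $\|\psi(x)\|^2$ is the same for every orthonormal basis and has mean $d$. Permutations of the $n$ blocks preserve $\mathcal F$ and act transitively on $\mathcal S$. Therefore

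$$\|\psi(x)\|^2=d\qquad\text{for all }x\in\mathcal S.\tag{8}$$

Transitivity is used similarly in [18].

For signed measures on $\mathcal S$, write $\tau\equiv\tau'$ if their images under every $A_e$ agree. Equivalently, $\int\psi\,d\tau=\int\psi\,d\tau'$. Let $\mathbf e_1$ be the first unit vector, which is the uniform average of $\psi$.

We also use the following observation. If $\rho$ has rational masses and $\Sigma=\int\psi\psi^{\mathsf T}d\rho$ is invertible, then $\psi(x)^{\mathsf T}\Sigma^{-1}\psi(x')$ is rational. Indeed, this expression is invariant under any change of basis of $\mathcal F$, and $\mathcal F$ has a basis of indicator functions.

**Lemma 3 (Balanced Cosets).** There is a subspace $\mathcal D$ of dimension at most $2hnL+O(\log n)$ such that, for every $w\in\mathcal X$, some rational probability measure $\rho_w$ on $\mathcal S\cap(w+\mathcal D)$ satisfies

$$\int\psi\,d\rho_w=\mathbf e_1,\qquad\tfrac12I\preceq\Sigma_w:=\int\psi\psi^{\mathsf T}d\rho_w\preceq2I.$$

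Its nonzero masses are at least $q^{-O(n)}$.

*Proof.* Let $k$ be the least integer with $q^k\ge64d^2/\alpha$. Choose $x_0\in\mathcal X$ and a linear map $\mathbf H:\mathbb F_q^k\to\mathcal X$ uniformly and independently. The points $x_0+\mathbf Hy$, for $y\in\mathbb F_q^k$, are uniform and pairwise independent.

Let $\rho$ put mass $1/(\alpha q^k)$ on each of these points that lies in $\mathcal S$, counted with multiplicity. The matrix $\Sigma=\int\psi\psi^{\mathsf T}d\rho$ has expectation $I$. By pairwise independence and (8),

$$\mathbb E\left[\|\Sigma-I\|_F^2+d\,\|(\Sigma-I)\mathbf e_1\|^2\right]\le\frac{2d^2}{\alpha q^k}\le\frac1{32}.$$

Fix $\mathbf H$ for which the bracket is at most $1/16$ for at least half of all $x_0$. Call these points good. For a good point, define

$$\rho'(x)=\psi(x)^{\mathsf T}\Sigma^{-1}\mathbf e_1\,\rho(x).$$

Then $\rho'$ is rational and $\int\psi\,d\rho'=\mathbf e_1$. Since $\|\Sigma-I\|\le1/4$,

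$$|\psi(x)^{\mathsf T}\Sigma^{-1}\mathbf e_1-1|=|\psi(x)^{\mathsf T}\Sigma^{-1}(I-\Sigma)\mathbf e_1|\le\sqrt d\cdot\frac43\cdot\frac1{4\sqrt d}=\frac13.$$

Thus $\frac23\rho\le\rho'\le\frac43\rho$, which gives the stated matrix and mass bounds.

It remains to reach a good point from every $w$. If a set $\mathcal B$ has density $\beta$, then $\mathcal B\cap(\mathcal B-c)$ has average density $\beta^2$ over $c\in\mathcal X$. Start with the set of points that are not good, and repeat this step with the best $c$. After $O(\log n)$ steps the set is empty. So every $w$ becomes good after adding a subset sum of the chosen vectors. Let $\mathcal D$ be spanned by these vectors and the image of $\mathbf H$, and let $\rho_w$ be the measure $\rho'$ of such a good point. ∎

**Lemma 4 (Low-Entropy Measures).** There are an integer $R\le q^{hnL+O(\log n)}$ and rational probability measures $\pi_w$ on $\mathcal S\cap(w+\mathcal D)$ such that:

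1. The law $Q_e$ of $A_e$ under $\pi_w$ does not depend on $w$, and its masses are multiples of $1/R$.
2. For all $w,e$ and all $z$ with $Q_e(z)>0$, we have $\mathbb E_{\pi_w}[\log(1/\pi_w(x))\mid A_e(x)=z]\le\log R$.

*Proof.* Put $\gamma=1/n$ and $\kappa_{w,x}(x')=\psi(x)^{\mathsf T}\Sigma_w^{-1}\psi(x')$. Then $|\kappa_{w,x}|\le2d$. Under any $\rho_{w'}$, this function has second moment at most $8d$. It has mean $1$, because $\Sigma_w\mathbf e_1=\mathbf e_1$.

Draw $R_0=dn^4$ independent samples from $\rho_{w'}$. By Bernstein's inequality, the sample mean of a given $\kappa_{w,x}$ differs from $1$ by more than $\gamma/4$ with probability $\exp(-\Omega(n^2))$. There are only $q^{O(n)}$ such functions. Hence, for each $w'$, some empirical measure $\mu_{w'}$ of $R_0$ samples satisfies

$$\Big|\int\kappa_{w,x}\,d\mu_{w'}-1\Big|\le\gamma/4\qquad\text{for all }w,x.\tag{9}$$

For a signed measure $\tau$, define $(\mathsf K_w\tau)(x)=\rho_w(x)\int\kappa_{w,x}\,d\tau$. The definition of $\Sigma_w$ gives $\mathsf K_w\tau\equiv\tau$. Set

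$$\beta_w=\mathsf K_w\big(\mu_0-(1-\gamma)\mu_w\big),\qquad\pi_w=(1-\gamma)\mu_w+\beta_w.$$

By (9), $\frac\gamma2\rho_w\le\beta_w\le\frac{3\gamma}2\rho_w$. So $\pi_w$ is a rational probability measure with the required support, and $\pi_w\equiv\mu_0$. Its edge laws have masses that are multiples of $1/R_0$.

Also by (9), $\mu_0\equiv\mathsf K_w\mu_0\ge\frac34\rho_w$. It follows that $\beta_w(A_e=z)\le2\gamma Q_e(z)$. On the support of $\mu_w$ we have $\pi_w(x)\ge1/(2R_0)$. The rest of the support of $\pi_w$ has conditional probability at most $2\gamma$, and there $\pi_w(x)\ge q^{-O(n)}$. The conditional expectation is therefore at most

$$\log(2R_0)+2\gamma\cdot O(n)=\log R_0+O(1).$$

Take $R$ to be a sufficiently large constant integer multiple of $R_0$. ∎

The denominators of $\pi_w$ may still be very large. The next lemma makes their cost negligible by confining them to a bounded number of positions in each term of an expansion.

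**Lemma 5 (Uniform Key).** There are integers $n'$ and $R^*\le(8R)^{n'}$ with the following property. For all $w_1,\dots,w_{n'}$, there is a probability measure on $\prod_i\operatorname{supp}\pi_{w_i}$ whose masses are multiples of $1/R^*$ and whose edge laws are $Q_e^{\otimes n'}$.

*Proof.* List the edges as $e_1,\dots,e_E$. Let $\Gamma$ be a common denominator of all the $\pi_w$. Fix $B\ge1$ with $2^B\ge\Gamma^E$, and put $\eta=1/(5B)$. We will take $n'=kB$ with $k$ large.

*Rounding for one edge.* Let $\Pi$ be a product of $k$ of the measures $\pi_w$. Call a point *heavy* if $\Pi(x)\ge(2R)^{-k}$, and *light* otherwise. Condition on the $k$ values of $A_{e_j}$. Then $\log(1/\Pi(x))$ is a sum of $k$ independent terms in $[0,\log\Gamma]$, each with mean at most $\log R$. By Chebyshev's inequality, the light points have conditional probability $O(1/k)$, uniformly in $\Pi$, $j$ and the conditioning value.

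Within each fiber of $A_{e_j}$, delete the light points and rescale the heavy ones to restore the total mass. This total is a multiple of $R^{-k}$. We can therefore round the heavy masses up or down to multiples of $(4R)^{-k}$ while preserving the total. Call the result $\xi^j$.

Rounding changes a heavy mass by at most $2^{-k}\Pi(x)$. So, for large $k$:

- $\xi^j$ and $\Pi$ have the same image under $A_{e_j}$;
- $\xi^j=0$ on light points;
- $|\xi^j-\Pi|\le\eta\Pi$ on heavy points.

*Combining the edges.* Write $\bigotimes_i\pi_{w_i}=\Pi_1\otimes\cdots\otimes\Pi_B$, and let $\xi_i^j$ be the roundings of $\Pi_i$. Expand this product from left to right using

$$\Pi_i=\xi_i^j+(\Pi_i-\xi_i^j),$$

where $j-1$ is the number of differences already selected in the current term. Stop expanding a term once it contains $E$ differences.

Such a term contains a factor $\Pi_i-\xi_i^j$ for every $j$, so its image under every edge is zero. Discard these terms. What remains is

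$$\nu=\sum_{I\subseteq[B],\ |I|<E}\nu_I,$$

where $\nu_I$ is the term with differences at the positions in $I$. The signed measure $\nu$ has the required edge laws, and hence total mass $1$. It vanishes outside the required support. Its masses are multiples of $1/R^*$, where

$$R^*=(4R)^{kB}\Gamma^{kE}\le(8R)^{kB}.$$

*Nonnegativity.* Fix $x=(x_1,\dots,x_B)$ with $\prod_i\Pi_i(x_i)>0$, and let $J$ be its set of light positions. Then $\nu_I(x)=0$ unless $I\supseteq J$. If $|J|\ge E$, this gives $\nu(x)=0$. Otherwise, separating the term $I=J$ gives

$$\frac{\nu(x)}{\prod_i\Pi_i(x_i)}\ge(1-\eta)^B-\sum_{I\supsetneq J}\eta^{|I\setminus J|}(1+\eta)^{B-|I|}\ge(1-\eta)^B-\big((1+2\eta)^B-1\big).$$

The last expression is at least $0.8-(\exp(0.4)-1)>0$. ∎

A uniform key on $[R^*]$ generates each of these measures exactly. Properties (a)–(c) follow, and the key size is at most $\log(8R)/(nL)\le h+O((\log n)/n)$. Taking $n$ large completes the proofs of Lemma 2 and Theorem 2. ∎

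## VI. Proof of Theorem 3

It suffices to treat $M=1$. Indeed, replace each source by $M$ sources that always occur together. A code for the new graph with source length $L$ is a code for the old graph with source length $ML$, and the keyless codes below scale by $M$.

We give the construction for every $r\ge2$, since it is also needed for Theorem 4. In this section entropies are divided by $L$.

### A. The Graphs

Fix integers $c\ge r-2$ and $k\ge2$. Put $\omega=\binom c{r-2}$ and $s=k\omega$. For graphs we take $c=0$, so that $\omega=1$ and $k=s$.

Consider $n_0=c+2k+(r-1)s$ *roles*, divided into $c$ base roles, $k$ pairs, and $s$ recovery groups of $r-1$ roles each. Take $n>n_0$ helper nodes, storing $Y=(Y_1,\dots,Y_n)$.

For every injective assignment $\phi$ of roles to helpers, add an owner node storing $U_\phi$. It has its own $s$ sources $W_\phi=(W_{\phi,i,F})$, where $i\in[k]$ and $F$ is a set of $r-2$ base roles. Each source $W_{\phi,i,F}$ labels three edges. Two of them consist of the owner, the helpers assigned to $F$, and one member of pair $i$. The third consists of the owner and a recovery group reserved for $(i,F)$. This defines $G$.

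To obtain $G'$, add $s$ disjoint groups of $r-1$ new nodes. Join every helper to every new group by an edge with a new source.

In $G$, let each owner store its sources and let the helpers store nothing. In $G'$, let each helper store the $s$ new sources on its edges as well. These keyless codes show that

$$\lambda(G)\le s-1,\qquad\sigma_0(G')\le s.$$

### B. The Converse

Consider either a secure code for $G$ with key size $s-1+\Delta$, or a secure code for $G'$ with node sizes at most $s+\Delta$. We prove that, for every $t\in[k]$,

$$\Delta\ge\frac{t\omega}{2+(ct+t^2)/k}-o(1).\tag{10}$$

Here $o(1)\to0$ as $n\to\infty$, uniformly over codes. We may assume $\Delta\le s$, since otherwise (10) is immediate.

Let $g(j)$ be the average entropy of a helper given $j$ other helpers. This function is nonincreasing. Expectations over $\phi$ are uniform.

**Lemma 6 (Limited Dependence).** In both cases,

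$$\mathbb E\,I(U_\phi;Y)\le\Delta+o(1),\qquad g(0)-g(n_0)\le\Delta+o(1).$$

*Proof.* Every node has entropy at most $s+\Delta\le2s$. For $G$, the same bound holds for every edge, by (3). Independence of the sources gives

$$\sum_\phi I(W_\phi;Y)\le H(Y)\le2sn.$$

There are at least $n(n-1)$ owners, and $(U_\phi,Y)$ determines $W_\phi$. Hence

$$\mathbb E\,H(U_\phi\mid Y)\ge\mathbb E\,H(W_\phi\mid Y)\ge s-o(1).$$

This proves the first inequality.

For $G$, let $Y_j$ be the first member of the first pair of $\phi$. The index $j$ is uniform, and

$$H(Y_j)+H(U_\phi\mid Y)\le H(Y_j,U_\phi)\le s+\Delta.$$

Averaging gives $g(0)\le\Delta+o(1)$.

For $G'$, the helpers and the $(r-1)s$ new nodes determine $ns$ sources. Therefore

$$ns-2(r-1)s^2\le H(Y)=\sum_{j<n}g(j)\le2sn_0+n\,g(n_0).$$

So $g(n_0)\ge s-o(1)$, while $g(0)\le s+\Delta$. ∎

Choose a uniform owner $U=U_\phi$, and list its pairs in a uniformly random order. Let $A_i,B_i$ be the symbols stored by the $i$th pair in this order, and let $S_i$ be the $\omega$ sources of that pair. Let $P_i$ consist of the base helpers and the first $i-1$ pairs, a total of $c+2i-2$ helpers. We bound the quantity

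$$\Theta=\sum_{i=1}^t\mathbb E\,I(A_i;B_i\mid U,P_i)$$

from both sides.

**Upper bound.** We have

$$I(A_i;B_i\mid U,P_i)\le I(A_i;B_i\mid P_i)+I(U;B_i\mid A_i,P_i).$$

The first term has mean $g(c+2i-2)-g(c+2i-1)$, and these means sum to at most $g(0)-g(n_0)$. By the chain rule, the second terms sum to at most $I(U;Y)$. Lemma 6 gives

$$\Theta\le2\Delta+o(1).\tag{11}$$

**Lower bound.** The owner lies on two edges with different labels. By (2), the law of $U$ given $W$ depends only on the first of these sources, and also only on the second. It is therefore constant, so $H(W_\phi\mid U)=s$.

Let $Y_{\rm rec}$ be the helpers in the recovery groups. Together with $U$ they determine $W_\phi$, so

$$I(W_\phi;P_i\mid U)\le I(Y_{\rm rec};P_i\mid U)\le I(Y_{\rm rec};P_i)+I(U;Y).$$

By the chain rule, $\mathbb E\,I(Y_{\rm rec};P_i)\le(c+2i-2)(g(0)-g(n_0))$. Lemma 6 now yields

$$\mathbb E\,H(W_\phi\mid U,P_i)\ge s-(c+2i-1)\Delta-o(1).\tag{12}$$

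Given $(U,P_i)$, each of $A_i$ and $B_i$ determines $S_i$. The sources of the earlier pairs are already determined, and the $i$th pair is uniform among the remaining ones. By subadditivity,

$$\mathbb E\,I(A_i;B_i\mid U,P_i)\ge\mathbb E\,H(S_i\mid U,P_i)\ge\frac1k\,\mathbb E\,H(W_\phi\mid U,P_i).$$

Summing and using (12),

$$\Theta\ge t\omega-\frac{ct+t^2}k\,\Delta-o(1).$$

Together with (11), this proves (10).

For graphs, take $c=0$, $\omega=1$, $k=s$ and $t=\lfloor\sqrt s\rfloor+1\le s$. Then $\tau=t/\sqrt s$ lies strictly between $1$ and $2$, so

$$\frac t{2+t^2/s}=\frac{\tau\sqrt s}{2+\tau^2}>\frac{\sqrt s}3.$$

Taking $n$ large proves Theorem 3. ∎

## VII. Proof of Theorem 4

**Lemma 7 (Linear Disclosure to $r$ Nodes).** Fix $r,t\ge1$. Let $b,m\ge1$, and assign a linear map $\Lambda_e:\mathbb F_q^{b^rm}\to\mathbb F_q^m$ to each $r$-subset $e$ of $[N]$. There is a linear scheme with share and key lengths $O_{r,t}(b^{r-1}m)$ per input in which each $e$ recovers $\Lambda_eT$. For any set $S$ of at most $t$ nodes, the law of its shares depends only on the values $\Lambda_eT$ with $e\subseteq S$.

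*Proof.* We use induction on $r$. For $r=1$, node $v$ stores $\Lambda_{\{v\}}T$.

For $r\ge2$, apply Lemma 1 with $a=b^{r-1}$ and threshold $\tau=2^t$. Let $\mathcal L$ be the family of $(r-1)$-subsets and let $\mathcal R=[N]$. Set $\Lambda_{Fv}=\Lambda_{F\cup\{v\}}$ if $v\notin F$, and $\Lambda_{Fv}=0$ otherwise. Each node stores its right share.

Suppose this outer scheme encodes $\ell$ inputs jointly, and put $m'=(1+\tau)^2bm\ell$. Each left share has total length at most $m'$. It is a linear function of the outer inputs and key, whose total length is at most $b^{r-1}m'$. After padding with zeros, the induction hypothesis lets us disclose to each $F$ its left share, using a fresh key. This costs $O_{r,t}(b^{r-2}m'/\ell)=O_{r,t}(b^{r-1}m)$ per original input.

An edge $F\cup\{v\}$ obtains the left share of $F$ and the right share of $v$, and so decodes. The view of $S$ can be simulated from its right shares and the left shares of its $(r-1)$-subsets. There are at most $\tau$ shares of each kind. By Lemma 1, their law depends only on the values $\Lambda_eT$ with $e\subseteq S$. ∎

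**Bounds for all hypergraphs.** The lower bounds were proved in Section IV. For the upper bounds, repeat Section V-B with Lemma 7 in place of Lemma 1. Take $t=r$ and $b=\lfloor(2h/M)^{1/r}\rfloor+1$, and assign the zero map to non-edges. Since $b^rM>2h$, the pad fits into the input. The node sizes exceed $s_u$, and the key size exceeds $h$, by at most $O_r(Mb^{r-1})=O_r(\Delta_r(h))$. A keyless code with leakage $\lambda'$ has $h\le\lambda'+M$, and one with node sizes at most $s$ has $h\le rs$. Taking infima gives the upper bounds.

**Tightness.** In (10), take $c=t$ and $k=t^2$ with $t$ large. Then $s=t^2\binom t{r-2}=\Theta_r(t^r)$, and

$$\Delta\ge\frac t4\binom t{r-2}-o(1)=\Omega_r(s^{1-1/r}).$$

Since $\lambda(G)\le s-1$ and $\sigma_0(G')\le s$, this gives the claimed gaps for $M=1$. Replacing each source by $M$ sources gives the general case. Finally, $1/C(G)$ and $\sigma(G')$ tend to infinity with $t$, so the upper bounds force $\lambda(G)$ and $\sigma_0(G')$ to do the same. ∎

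## VIII. Discussion

When the unavoidable leakage is large compared with the demand of one edge, the source key capacity is governed by a problem with no security constraint. A code that minimizes leakage yields a secure code whose key is optimal to first order, and every lower bound on leakage is a lower bound on the key. The same relation holds between secure and non-secure storage.

These results do not give a formula for $\lambda$. They also do not determine $C$ exactly when $\lambda=O(M)$, which is the regime of the extremal results in [1]. The best constants in the second-order terms remain open, as does the source length needed to attain them. Our constructions use lengths that are at least exponential in the number of nodes. Finally, we do not know whether every nonlinear keyless code can be made perfectly secure at the same cost with a key consisting only of uniform $\mathbb F_q$ symbols.
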